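# The condition number of a banded Toeplitz sign matrix can be small

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circulant matrix with entries $\pm1$ is well conditioned when its polynomial is flat on the unit circle. For a banded Toeplitz matrix, the argument of the polynomial matters as well. We ask how well conditioned such a matrix can be, as its dimension grows, when the band is filled with signs and has $r$ diagonals on one side of the main diagonal and $s\ge r$ on the other. For $r\ge C\log^7(2s)$, the best possible smallest singular value has order $\sqrt r$, and the best possible condition number lies between $(s/2r)^{2/3}$ and $C(s/r)\log^C(2s/r)$. Thus, as $r\to\infty$, the optimal condition number is bounded if and only if $s/r$ is bounded. We deduce that for $C\log^7(2m)\le k\le m/2$ some Littlewood polynomial of degree $m$ has exactly $k$ zeros in the unit disk and minimum modulus of the optimal order $\sqrt k$ on the circle.

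## 1. Introduction

Banded Toeplitz systems arise from difference equations with constant coefficients, and their numerical behavior is governed by the extreme singular values. We write $\sigma_1\ge\dots\ge\sigma_n$ for the singular values of an $n\times n$ matrix and $\kappa=\sigma_1/\sigma_n$ for its condition number.

Let $\mathbf T$ be the unit circle and $\mathbb D$ the open unit disk. A bounded function $a$ on $\mathbf T$ is the *symbol* of the operator $T(a)=(\hat a_{j-k})_{j,k\ge0}$ on $\ell^2$ and of its $n\times n$ sections $T_n(a)$. Put
$$\sigma(a):=\|T(a)^{-1}\|^{-1},\qquad \kappa(a):=\|a\|_\infty/\sigma(a),$$
with $\sigma(a)=0$ when $T(a)$ is not invertible. Banded matrices correspond to Laurent polynomials
$$P(z)=\sum_{j=-r}^{s}\xi_jz^j,\qquad m:=r+s.$$
Transposition exchanges $r$ and $s$, so we take $r\le s$.

It is classical [5] that $\sigma_n(T_n(P))\to\sigma(P)$ and $\kappa(T_n(P))\to\kappa(P)$. Moreover, $\sigma(P)>0$ exactly when $P$ has no zero on $\mathbf T$ and has winding number zero. In that case $z^rP$ has $r$ zeros $a_1,\dots,a_r$ in $\mathbb D$, and $P=P_-P_+$, where $P_-=\prod_j(1-a_j/z)$ and $P_+$ is a polynomial without zeros in $\overline{\mathbb D}$.

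Manrique [11] considers independent random coefficients, with random signs as the guiding example. He argues that asymmetric bands are typically ill conditioned and symmetric bands well conditioned. We do not use these assertions. The second cannot hold with probability tending to one: zero winding forces $P(1)P(-1)>0$, which for random signs has probability tending to $1/2$.

Here we ask about the *best* signs. Let $\mathcal L(r,s)$ be the set of symbols as above with all $\xi_j=\pm1$, and put
$$\sigma^*(r,s):=\max_{P\in\mathcal L(r,s)}\sigma(P),\qquad \kappa^*(r,s):=\min_{P\in\mathcal L(r,s)}\kappa(P).$$
Can $\kappa^*$ stay bounded as the band widens, and how much ill conditioning does asymmetry force?

Unstructured sign matrices with bounded condition number were constructed by Dong and Rudelson [7]. Steinerberger [14] obtained circulant ones from the theorem of Balister, Bollobás, Morris, Sahasrabudhe and Tiba [2]. That theorem says that for each $d\ge2$ some polynomial $F$ of degree $d$ with coefficients $\pm1$ (a *Littlewood polynomial*) is *flat*:
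$$c\sqrt d\le|F|\le C\sqrt d\quad\text{on }\mathbf T.\tag{1.1}$$
A recent preprint [12] makes both constants tend to $1$. These results control the modulus only. A bound on $\kappa(P)$ implies flatness, but it also prescribes the exact number of zeros in $\mathbb D$ and restricts the argument of $P$ on every arc.

Even the finiteness of $\kappa^*(r,s)$ is a problem of Borwein, Choi, Ferguson and Jankauskas [3]. They asked when a Littlewood polynomial of degree $m$ can have $k$ zeros in $\mathbb D$ and none on $\mathbf T$. For $k\le m/2$ they constructed one when $\gcd(k,m+1)=1$. Hare and Jankauskas [8] covered further cases, including all odd $k$, and conjectured that every $3\le k\le m/2$ occurs. We confirm this for $k\ge C\log^7(2m)$, with the optimal order of the minimum modulus.

We use (1.1) as an input. We also borrow the scheme of [2], in which two applications of Spencer's theorem [13] make a sine polynomial large wherever a short cosine polynomial is small. The new ingredients are sign patterns that control the argument and a tapered constant tail that lengthens one side of the band. Products of the form $A(z)B(z^N)$ go back to [6].

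Section 2 states the main theorem and reduces it to the later sections. Sections 3 and 4 treat symmetric and asymmetric bands. Section 5 proves the obstructions, and Section 6 contains two lemmas on Toeplitz operators.

## 2. Main Results

The letters $c,C$ denote positive constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. Norms, minima and maxima of functions are taken on $\mathbf T$, and $\int_{\mathbf T}$ is the normalized integral. We identify $z=e^{i\theta}$ with $\theta$.

We use the following standard facts [4, 5].

* **(T1)** $|\sigma(a)-\sigma(b)|\le\|a-b\|_\infty$, and $\inf\operatorname{Re}a\le\sigma(a)\le\inf|a|$.
* **(T2)** If $u^{\pm1},\bar v^{\pm1}\in H^\infty$, then $T(vau)=T(v)T(a)T(u)$. Hence $\sigma(vau)\ge\inf|v|\,\sigma(a)\inf|u|$.

We need Spencer's theorem in the following form [2, Corollary 4.2].

* **(D1)** Given $x,v_1,\dots,v_p\in[-1,1]^n$ with $n\le p$, there is $\xi\in\{\pm1\}^n$ with $|\langle\xi-x,v_j\rangle|\le C\sqrt{n\log(16p/n)}$ for all $j$.

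Applying (D1) to real and imaginary parts at $8n$ equally spaced points, and then Bernstein's inequality for derivatives, gives:

* **(D2)** Given $x_l\in[-1,1]$, indexed by a subset of $n$ consecutive integers, there are signs $\xi_l$ with $\|\sum(\xi_l-x_l)z^l\|_\infty\le C_0\sqrt n$, where $C_0$ is absolute.

**Theorem 2.1.** *There are absolute constants $c,C,C_*>0$ with the following properties. Let $1\le r\le s$ and $K=s/r$. If $r\ge C_*\log^7(2s)$, or if $r=s$, then*
$$c\sqrt r\le\sigma^*(r,s)\le\sqrt{r+1},\tag{2.1}$$
$$(K/2)^{2/3}\le\kappa^*(r,s)\le CK\log^C(2K).\tag{2.2}$$
*Every $P\in\mathcal L(r,s)$ satisfies $\sigma_n(T_n(P))\ge\sigma(P)/2$ and $\kappa(T_n(P))\le2\kappa(P)$ once $n\ge Cm\,\kappa(P)$.*

For example, every symmetric band has a single choice of signs for which all singular values of $T_n$ lie in $[c\sqrt r,C\sqrt r]$ for all $n\ge Cr$.

**Corollary 2.2.** *Let $C_*\log^7(2m)\le k\le m/2$. Some Littlewood polynomial $G$ of degree $m$ has exactly $k$ zeros in $\mathbb D$ and $\min|G|\ge c\sqrt k$. No Littlewood polynomial of degree $m$ with $k$ zeros in $\mathbb D$ has $\min|G|>\sqrt{e(k+1)}$. If also $k\ge\delta m$, then $G$ can be chosen flat, with constants depending only on $\delta$.*

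**Remark 2.3.** Some lower bound on $r$ is needed in (2.1). Indeed, Theorem 5.1 gives $\sigma^*(r,s)^3\le C^r/\log m$ for all $1\le r\le s$. We have not optimized the power $7$, and we do not determine the true exponent of $K$ in (2.2).

*Proof of Theorem 2.1.* The upper bound in (2.1) and the lower bound in (2.2) follow from Theorem 5.1. The last assertion follows from Lemma 6.2.

We prove the upper bound in (2.2). For every $q\ge0$, Theorem 3.1 gives $A_q\in\mathcal L(q,q)$ with $\sigma(A_q)\asymp\|A_q\|_\infty\asymp\sqrt{2q+1}$. If $K\le1+2\varepsilon$, use (D2) to append $s-r$ signs to $A_r$, changing it by at most $C_0\sqrt{2\varepsilon r}$. For a small absolute $\varepsilon$, which we now fix, (T1) gives $\kappa\le C$.

Let $K>1+2\varepsilon$ and put $\Lambda=C_*\log^7(2K)\le r$. Let $N=2q+1$ be the largest odd integer not exceeding $r/\Lambda$, and set
$$r_1=\lfloor(r-q)/N\rfloor,\qquad s_1=\lfloor(s-q)/N\rfloor.$$
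Then $\Lambda-2\le r_1\le3\Lambda$ and $Kr_1-2\le s_1\le3K\Lambda$. If $C_*$ is large, then $r_1$ is large, $r_1\ge\log^7s_1$ and $s_1\ge(1+\varepsilon)r_1$. Theorem 4.1 gives $B\in\mathcal L(r_1,s_1)$ with winding number zero and
$$\min|B|\ge c\sqrt{r_1},\qquad \max|B_-|/\min|B_-|\le Cr_1^C.$$
The second bound is part of that theorem when $s_1\ge K_0r_1$. Otherwise $K,r_1,s_1$ are bounded, so only finitely many $B$ occur.

The product $A_q(z)B(z^N)$ belongs to $\mathcal L(Nr_1+q,Ns_1+q)$. Fewer than $N$ coefficients are missing at each end of the band. By (D2) we can supply them with a Laurent polynomial $\Delta$ of norm at most $2C_0\sqrt N$. The resulting symbol in $\mathcal L(r,s)$ is
$$P=A_q(z)B(z^N)+\Delta=B_-(z^N)\Big(A_q+\frac{\Delta}{B(z^N)}\Big)B_+(z^N).$$
By (T1), the middle factor has $\sigma\ge c\sqrt N-C\sqrt{N/r_1}$. These two constants do not depend on $C_*$, so this is at least $c\sqrt N/2$ for large $C_*$. By (T2), $\sigma(P)\ge c\sqrt N\,r_1^{-C}$. Since $\|P\|_\infty\le C\sqrt N s_1$, we obtain $\kappa(P)\le CK\Lambda^C$, as required.

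For $K\ge K_0$, the lower bound in (2.1) is part of Theorem 4.1. For $K<K_0$ it follows from (2.2), because $\|P\|_\infty\ge\sqrt{m+1}$. ∎

*Proof of Corollary 2.2.* Take $r=k$, $s=m-k$ and $G=z^rP$. By (T1), $\min|G|\ge\sigma(P)$ and $\max|G|/\min|G|\le\kappa(P)$. Now apply Theorem 2.1 and $\|G\|_2=\sqrt{m+1}$. The upper bound on the minimum is in Theorem 5.1. ∎

## 3. Argument of a flat Littlewood polynomial

**Theorem 3.1.** *For every $r\ge0$ there is $A\in\mathcal L(r,r)$ with*
$$c\sqrt{2r+1}\le\sigma(A)\le\|A\|_\infty\le C\sqrt{2r+1}.$$

We set up the construction so that it also serves in Section 4. Let $\gamma>0$ be a small absolute constant, and let $r$ be large in terms of $\gamma$. Within the construction, constants are independent of $\gamma$ unless indicated.

Take $F$ satisfying (1.1), with $d=\lfloor\gamma^3r\rfloor$ and $F(1)>0$. Its continuous argument, taken to be zero at $\theta=0$, is a multiple of $\pi$ at $\theta=\pi$. By Bernstein's inequality its derivative is $O(d)$. Choose an integer $L\in[\gamma r,\gamma r+4]$ such that $\varphi(\theta):=L\theta+\arg F(e^{i\theta})$ has $\varphi(\pi)\in4\pi\mathbb Z$. Then
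$$\varphi'=L(1+O(\gamma^2)).\tag{3.1}$$
Define the cosine polynomial
$$X(\theta):=2\operatorname{Re}\big(z^LF(z)\big)=2|F|\cos\varphi.$$
Its frequencies form the set $\mathcal C=\{L,\dots,L+d\}$.

The points where $\varphi\in4\pi\mathbb Z$ divide $[0,\pi]$ into *blocks* of length $\asymp1/L$. Each block contains four of the zeros $\theta_j$ of $X$. With $C_1=6C_0+8$, call $V_j=\{\theta:|\theta-\theta_j|\le1/(C_1r)\}$ the *window* of $\theta_j$.

Each block will be declared *free* or *forced*. Signs $\alpha_j$ attached to the zeros are *admissible* if they read $\pm(+,+,-,-)$ on every free block and $(+,+,+,+)$ on every forced block. Let $\beta_0$ be the function equal to $0$ on free blocks and to $\pi/2$ on forced blocks.

**Lemma 3.2.** *Suppose the forced blocks have total length at most $10/\sqrt r$. Let $g_1,\dots,g_r\in[0,3/4]$ vanish on $\mathcal C$. Then there are admissible signs $\alpha_j$, a real sine polynomial $Y$, and $E\in\mathcal L(r,r)$ such that*
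$$E=1+X+iY+2i\sum_{l=1}^rg_l\sin l\theta,\qquad |Y|\le C_1\sqrt r,\qquad \alpha_jY\ge2\sqrt r\ \text{ on }V_j.$$

**Lemma 3.3.** *Let the signs $\alpha_j$ be admissible, and let $Z$ be continuous on a block $I$. Suppose that*
$$|\operatorname{Re}Z-X|\le\gamma^3\sqrt r,\qquad|\operatorname{Im}Z|\le102C_1\sqrt r,\qquad\alpha_j\operatorname{Im}Z\ge\sqrt r/2\ \text{ on each }V_j\subset I.$$
*Then $|Z|\ge\gamma^3\sqrt r$. Moreover, $Z$ has a continuous argument, bounded by $3\pi/2$, which lies in $(-\pi/2,\pi/2)$ at both ends of $I$ and satisfies*
$$\Big|\frac1{|I|}\int_I(\arg Z-\beta_0)\,d\theta\Big|\le\frac\pi2-\gamma^2.\tag{3.2}$$

*Proof of Theorem 3.1.* For bounded $r$, take $A=1+\sum_{l=1}^r(z^l-z^{-l})$, whose real part is $1$.

For large $r$, let $A=E$ be given by Lemma 3.2 with all blocks free and all $g_l=0$. Then $\|A\|_\infty\le C\sqrt r$, and Lemma 3.3 applies on every block. Thus $|A|\ge\gamma^3\sqrt r$, and the arguments on the blocks join into a continuous function $\psi$ on $[0,\pi]$. This function vanishes at $0$ and $\pi$, where $A$ is real. Its odd extension is therefore a continuous argument on $\mathbf T$, and Bernstein's inequality gives $|\psi'|\le C_\gamma r$.

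Let $v$ equal the average of $\psi$ on each block and on each reflected block. Then $|v|\le\pi/2-\gamma^2$, and $\psi-v$ has a periodic primitive of size $O(1/L)$. Lemma 6.1 gives $\sigma(A)\ge c_\gamma\sqrt r$. ∎

*Proof of Lemma 3.2.* With $p=\lfloor r/4\rfloor$, put
$$k(\theta)=\operatorname{Re}\Big[z^{r-2p+2}\Big(\frac{1+z+\dots+z^{p-1}}p\Big)^2\Big]=\sum_{r/2<l\le r}k_l\cos l\theta.$$
Then $k(0)=1$, $0\le k_l\le C/r$, and $|k(\theta)|\le\min\{1,C(r\theta)^{-2}\}$ for $|\theta|\le\pi$. Set $H=2C_0+4$ and
$$Y_0(\theta)=H\sqrt r\sum_j\alpha_j\big[k(\theta-\theta_j)-k(\theta+\theta_j)\big]=2\sum_ly_l\sin l\theta,$$
where $y_l=H\sqrt r\,k_l\sum_j\alpha_j\sin l\theta_j$. The points $\pm\theta_j$ are $1/L$-separated on the circle. Hence
$$Y_0(\theta_j)=H\sqrt r\,(\alpha_j+O(\gamma^2)),\qquad|Y_0|\le2H\sqrt r.$$

The forced blocks contribute $O(\gamma\sqrt r)$ to $\sum_j\alpha_j\sin l\theta_j$. There are at most $\gamma r$ free blocks, and each contributes a free sign times a number in $[-4,4]$. By (D1), these signs can be chosen so that for all $l\le r$,
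$$|y_l|\le CH\sqrt{\gamma\log(16/\gamma)}\le1/4.$$

For $l\in\{1,\dots,r\}\setminus\mathcal C$, round $g_l+y_l$ to a sign $\xi_l$ using (D2), and put $\xi_{-l}=-\xi_l$. For $l\in\mathcal C$, let $\xi_l=\xi_{-l}$ be the coefficient of $z^l$ in $z^LF$. Finally put $\xi_0=1$.

The resulting $E$ has the stated form, with $|Y-Y_0|\le2C_0\sqrt r$. Therefore $|Y|\le C_1\sqrt r$ and $\alpha_jY(\theta_j)\ge3\sqrt r$. The bound on $V_j$ follows from $|Y'|\le C_1r^{3/2}$. ∎

*Proof of Lemma 3.3.* Outside the interiors of the windows, (1.1) and (3.1) give $|X|\ge c\gamma^{5/2}\sqrt r$. So there $\operatorname{Re}Z$ has the sign of $X$ and modulus at least $\gamma^3\sqrt r$. On the windows, $|\operatorname{Im}Z|\ge\sqrt r/2$. This proves the bound on $|Z|$.

The zeros cut $I$ into five intervals, on which $X$ has signs $+,-,+,-,+$. Write the signs on $I$ as $(\alpha,\alpha,\alpha',\alpha')$. Let $S$ take the values $0,\alpha,0,\alpha',0$ on the five intervals.

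Start with the principal argument at the left end of $I$. In the first window, $Z$ passes to the left half-plane with its argument between $0$ and $\alpha\pi$. It stays in that half-plane until the second window, where it returns on the same side of the origin. The other two windows behave in the same way.

Thus $|\arg Z-\pi S|<\pi/2$ outside the windows. On the windows the argument lies between $0$ and $\alpha_j\pi$, and $(-1)^S\operatorname{Re}Z\ge-\gamma^3\sqrt r$. Hence $|\arg Z-\pi S|\le\pi/2+O(\gamma^3)$ there.

On more than half of $I$ we have $|\cos\varphi|\ge1/2$. At such points $|\operatorname{Re}Z|\ge c\gamma^{3/2}\sqrt r$, so $|\arg Z-\pi S|\le\pi/2-c\gamma^{3/2}$. By (3.1), the average of $\pi S$ on $I$ is
$$\pi(\alpha+\alpha')/4+O(\gamma^2)=\beta_0+O(\gamma^2).$$
The left side of (3.2) is therefore at most $\pi/2-c\gamma^{3/2}+O(\gamma^2)$, which suffices. ∎

## 4. Littlewood polynomials with a prescribed number of zeros inside the unit circle

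**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there are $c,C,r_0,K_0>0$ with the following property. If $r\ge\max\{r_0,\log^7s\}$ and $s\ge(1+\varepsilon)r$, then some $B\in\mathcal L(r,s)$ has winding number zero and $\min|B|\ge c\sqrt r$. If in addition $s\ge K_0r$, then this $B$ satisfies*
$$\sigma(B)\ge c\sqrt r,\qquad\max|B_-|/\min|B_-|\le r^C.$$

*Proof.* We first construct a series $Q$ whose coefficients are signs, eventually equal to $1$. We then cut it off at degree $s$. Put $\ell=r^{3/5}$ and $M=\lceil r^{2/3}\rceil$. The notation $o(\cdot)$ refers to $r\to\infty$, uniformly in $s$ and $\theta$. All coefficients are real, so it suffices to consider $0<\theta\le\pi$.

**Step 1: the mean coefficients.** Let $\eta$ be the even function that equals $1$ on $[0,d]$, vanishes beyond $L/2$, and is linear in $\log t$ in between. Let $g^0$ equal $3/4$ on $[0,r/2]$ and decrease linearly to $1/2$ at $r$. Then
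$$g(t)=g^0(t)-\tfrac34\eta(t-L)$$
takes values in $[0,3/4]$ and vanishes on $\mathcal C$. Define
$$\Gamma(t)=\begin{cases}0,&t<-r,\\ \operatorname{sgn}(t)\,g(|t|),&|t|\le r,\\ 1-e^{-(t-r)/\ell},&t>r.\end{cases}$$
The total variation of $\Gamma$ is $O(1)$, and $(1-z)^{-1}=i/\theta+O(1)$. Summation by parts gives, for the Abel sum,
$$\sum_l\Gamma(l)z^l=\frac{i\Phi(\theta)}\theta+O(1),\qquad\Phi(\theta):=\int e^{it\theta}\,d\Gamma(t).$$
Collecting the jumps at $0,\pm r$ and the continuous part of $d\Gamma$, we find
$$\Phi=\Phi_0-\cos r\theta+\frac{e^{ir\theta}}{1-i\ell\theta},$$
$$\Phi_0=1+\frac1r\int_{r/2}^r(1-\cos t\theta)\,dt-\frac32\int\eta'(t-L)\cos t\theta\,dt.$$

The middle term of $\Phi_0$ is at least $c\min\{1,r^2\theta^2\}$, and it equals $1/2+O(1/(r\theta))$. The last integral has modulus
$$\frac{2|\sin L\theta|}{\log(L/2d)}\,\Big|\int_d^{L/2}\frac{\sin t\theta}t\,dt\Big|\le\frac{C\min\{1,L^2\theta^2\}}{\log(1/\gamma)}.$$
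Also
$$\Phi_0-\operatorname{Re}\Phi=\frac{\ell^2\theta^2\cos r\theta+\ell\theta\sin r\theta}{1+\ell^2\theta^2}.$$
This expression has modulus at most $1$. For $\theta\le r^{-5/8}$ it is $o(\min\{1,r^2\theta^2\})$. For small $\gamma$ and large $r$ we conclude that
$$\operatorname{Re}\Phi\ge\tfrac25,\qquad|\Phi|\le5,\qquad|\operatorname{Im}\Phi|\le\frac1{\ell\theta},\qquad\operatorname{Re}\Phi\ge1\ \text{ for }\theta\le r^{-5/8}.\tag{4.1}$$
We now fix $\gamma$. From here on, constants may depend on $\gamma$ and $\varepsilon$.

**Step 2: the series $Q$.** Put $\theta_*=5/\sqrt r$. Let $\beta$ equal $\pi/2$ on $(0,\theta_*]$, vanish on $[2\theta_*,\pi]$, and be linear in between.

Force all blocks that meet $[0,\theta_*]$. Then proceed to the right, and force a block exactly when $\int_0^\theta(\beta_0-\beta)<0$ at its left endpoint $\theta$. Since $0\le\beta\le\pi/2$, this rule gives
$$\int_0^\theta(\beta_0-\beta)=O(1/L)\qquad(0\le\theta\le\pi).\tag{4.2}$$
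In particular, the forced blocks have total length at most $2\theta_*$.

Take $E$ from Lemma 3.2 with $g_l=g(l)$. For $r<l\le r+M$, round $\Gamma(l)$ to a sign $\xi_l$ using (D2). For $l>r+M$ put $\xi_l=1$, and note that $\sum_{l>r+M}(1-\Gamma(l))=o(1)$. The rational function $Q=E+\sum_{l>r}\xi_lz^l$ then satisfies
$$Q=X+iY+i\Phi/\theta+o(\sqrt r).\tag{4.3}$$

Let $\theta_\circ=1/(20C_1\sqrt r)$. Every block lies in $[0,2\theta_\circ]$ or in $[\theta_\circ,\pi]$.

* On $(0,2\theta_\circ]$, (4.1) and (4.3) give $\operatorname{Im}Q\ge1/(4\theta)$ and $|Q|\le6/\theta$. The principal argument therefore lies in $[1/25,\pi-1/25]$. The blocks here are forced, so (3.2) holds for them.
* On $[\theta_\circ,\pi]$ we have $\operatorname{Re}Q=X+o(\sqrt r)$ and $0<\operatorname{Re}\Phi/\theta\le100C_1\sqrt r$. On free blocks, $\operatorname{Re}\Phi/\theta\le\sqrt r$. Thus Lemma 3.3 applies with $Z=Q$.

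These arguments are principal at the endpoints of the blocks, so they agree there. We obtain a bounded continuous function $\arg Q$ on $(0,\pi]$ that satisfies (3.2) on every block. It vanishes at $\pi$, and it tends to $\pi/2$ as $\theta\to0$, because $Q\sim(1-z)^{-1}$. We have also shown that $|Q|\asymp\sqrt r+1/\theta$.

**Step 3: cutting off the tail.** Let $s'=\lfloor(s-r)/2\rfloor\asymp s$. Let $\zeta$ be a random integer in $[M,s']$ with probabilities proportional to $j^{-2}$, so that $\mathbb P(\zeta=j)\asymp M/j^2$. Put $\chi(\theta)=\mathbb Ee^{i\zeta\theta}$ and $\theta_0=(s-r)/(10s^2)\asymp1/s$. We claim that
$$|\chi(\theta)|\le\frac C{M\theta},\qquad1-|\chi(\theta)|\ge c\min\{1,M\theta\}\qquad(\theta_0\le\theta\le\pi).\tag{4.4}$$
The first bound follows by summation by parts, and it implies the second when $M\theta\ge2C$. Otherwise there is an integer $J\in[M,s'/2]$ with $J\theta\asymp1$. Then
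$$1-|\chi|=\mathbb E\big[1-\cos(\zeta\theta-\arg\chi)\big]\ge\frac{cM}{J^2}\Big(J+1-\Big|\sum_{j=J}^{2J}e^{ij\theta}\Big|\Big)\ge\frac{cM}J,$$
which proves the claim.

Form a random set $\mathcal F$ by including each $j\in\{0,\dots,s'-1\}$ independently with probability $\frac12\mathbb P(\zeta>j)$. Define
$$R=\frac{z^{s+1}}{1-z}+2\sum_{j\in\mathcal F}z^{s-j},\qquad B=Q-R.$$
Since $s-s'>r+M$, we have $B\in\mathcal L(r,s)$. Moreover,
$$\mathbb ER=\frac{z^{s+1}\overline{\chi(\theta)}}{1-z},\qquad\mathbb E|\mathcal F|=\tfrac12\mathbb E\zeta=O(M\log s).$$
The difference $R-\mathbb ER$ is a polynomial of degree at most $s$. Bernstein's tail bound at $8s$ equally spaced points yields a realization with
$$\|R-\mathbb ER\|_\infty=O(\sqrt M\log s)=O(r^{10/21}).$$
Fix this realization. Then $|\mathcal F|=o(r)$ and
$$|R|\le|\chi|/\theta+o(\sqrt r).\tag{4.5}$$

We consider three ranges of $\theta$.

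* For $\theta\ge r^{-5/8}$, (4.4) gives $\chi=o(1)$. Hence $|R|\le|Q|/2$.
* For $\theta_0\le\theta\le r^{-5/8}$, (4.1) and (4.3)–(4.5) give
$$|Q|-|R|\ge\frac{1-|\chi|}\theta-C\sqrt r\ge cr^{5/8}-C\sqrt r\ge\sqrt r.$$
* For $\theta\le\theta_0$, we use $B(1)\ge s-r-2M-2|\mathcal F|\ge(s-r)/2$ and $|B'|\le2s^2$. These give $\operatorname{Re}B\ge(s-r)/4$.

Thus $\min|B|\ge c\sqrt r$.

On $[\theta_0,\pi]$, adding the principal argument of $1-R/Q$ to $\arg Q$ gives a continuous argument of $B$ that vanishes at $\pi$. Its value at $\theta_0$ lies in $(-\pi/2,3\pi/2)$. Since $\operatorname{Re}B>0$ on $[0,\theta_0]$, that value is the principal one, and the argument continues to the value $0$ at $\theta=0$. The winding number of $B$ is therefore zero.

**Step 4: removing the pole of $Q$.** Put
$$h=\sqrt r+\frac1{1-z},\qquad W=\frac Qh=\frac{(1-z)Q}{D},\qquad D=1+\sqrt r\,(1-z).$$
By Step 2, $|W|\asymp1$ on $\mathbf T$. The numerator $(1-z)Q$ has frequencies in $[-r,2r]$. Let $D^*=z+\sqrt r\,(z-1)$. Then $|D^*|=|D|\ge1$ on $\mathbf T$, and $|D^*|\asymp|D|$ when $\big||z|-1\big|\le1/r$.

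Apply the maximum principle to $z^rW$ inside $\mathbf T$ and to $z^{-2r}WD/D^*$ outside. It gives $|W|\le C$ on this annulus. By Cauchy's estimate there is $\tau\asymp1/r$ such that
$$|W|\asymp1,\qquad|W'|\le Cr\qquad(e^{-\tau}\le|z|\le1).\tag{4.6}$$

Extend $\psi=\arg Q-\beta$ and $\omega=\beta-\arg h$ as odd functions. Both are continuous on $\mathbf T$, and $\psi+\omega$ is an argument of $W$. From $h=\sqrt r+\frac12+\frac i2\cot\frac\theta2$ we get
$$|\omega|\le\frac C{1+\sqrt r\,|\theta|},\qquad|\omega'|\le\frac{C\sqrt r}{1+r\theta^2}.$$
So $\|\omega\|_2\le Cr^{-1/4}$ and $\|\omega'\|_2\le Cr^{1/4}$. Splitting the Fourier series at frequency $\sqrt r$ and using Cauchy–Schwarz gives $\sum|\hat\omega_k|\le C$. In particular, the conjugate function of $\omega$ is bounded by $C$.

By (4.6), $|\psi'|\le Cr$. Let $v$ be the odd function equal on each block to the average of $\arg Q-\beta_0$. Then $|v|\le\pi/2-\gamma^2$ by (3.2), and $\psi-v$ has a periodic primitive of size $O(1/r)$ by (4.2). Lemma 6.1 gives $\sigma(W)\ge c$.

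**Step 5: the inverse of $T(B)$.** Assume $s\ge K_0r$. The function $R/h$ is holomorphic on $\overline{\mathbb D}$ and is bounded by $C$, by (4.5). It vanishes at $0$ to order at least $s/2$. Together with (4.6), this gives
$$|R/Q|\le Ce^{-cK_0}\le1/2\qquad(|z|=e^{-\tau})$$
when $K_0$ is large.

The function $f=B/W=h(1-R/Q)$ is holomorphic on the annulus in (4.6). It has winding number zero on both boundary circles, since $\operatorname{Re}h>0$ in $\mathbb D$. So it has no zeros in the annulus, and it has a holomorphic logarithm there. We choose the branch equal to $\log h+\log(1-R/Q)$ on the inner circle.

Let $b$ be the convolution of $\theta\mapsto\log(1-R/Q)(e^{-\tau+i\theta})$ with the Poisson kernel whose Fourier coefficients are $e^{-\tau|k|}$. Then $|b|\le Ce^{-cK_0}$ and $|b'|\le Cr$. Since $\log h$ is holomorphic in $\mathbb D$, the functions $b$ and $\log f$ have the same negative Fourier coefficients on $\mathbf T$.

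Hence $u=fe^{-b}$ satisfies $u^{\pm1}\in H^\infty$, and $B=We^bu$. For large $K_0$, (T1) and (T2) give
$$\sigma(B)\ge\sigma(We^b)\min|u|\ge c\min|B|\ge c\sqrt r.$$

Finally, $\log B_-$ is the negative-frequency part of $\log W+b$. The latter function is bounded by $C$, and its derivative by $Cr$. Splitting the conjugate-function integral at distance $1/r$ gives $|\log B_-|\le C\log r$. ∎

## 5. Bounding the condition number from below

**Theorem 5.1.** *Let $1\le r\le s$, and let $P\in\mathcal L(r,s)$ have $\sigma(P)>0$. Then*
$$\sigma(P)\le\sqrt{r+1},\qquad\min|P|\le\sqrt{e(r+1)},$$
$$\kappa(P)^3\ge\frac{m(m+1)}{2r(r+1)},\qquad\sigma(P)^3\le\frac{C^r}{\log m}.$$

*Proof.* Write $G=z^rP$, $\sigma=\sigma(P)$ and $\lambda=\min|G|\ge\sigma$. The first row of $T(P)$ has norm $\sqrt{r+1}$, which gives the first bound.

Jensen's formula gives $\lambda\le|P_+(0)|=\prod_j|a_j|^{-1}$. At radius $\rho<1$ it gives $\rho^r|P_+(0)|\le(1-\rho^2)^{-1/2}$. Taking $\rho^2=r/(r+1)$ yields $|P_+(0)|\le\sqrt{e(r+1)}$, and hence the second bound.

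Let $u_-(z)$ and $u_+(z)$ be the sums of $\big|1-|a|^2\big|/|z-a|^2$ over the zeros $a$ of $G$ inside and outside $\mathbf T$, respectively. Then $\int_{\mathbf T}u_-=r$, and on $\mathbf T$,
$$2\operatorname{Re}(zG'/G)=m+u_--u_+.$$
Since all coefficients have modulus one, Parseval's identity gives $\int_{\mathbf T}2\operatorname{Re}(zG'\overline G)=m\int_{\mathbf T}|G|^2$. Therefore
$$\int_{\mathbf T}|G|^2u_-=\int_{\mathbf T}|G|^2u_+.\tag{5.1}$$

We next use a device of Aziz and Dawood [1]. Reflect the outer zeros of $G$ into $\mathbb D$ to obtain a polynomial $G_1$ with $|G_1|=|G|$ on $\mathbf T$. It satisfies $2\operatorname{Re}(zG_1'/G_1)=m+u_-+u_+$ there. For $|w|<\lambda$, Rouché's theorem places all $m$ zeros of $G_1-wz^m$ in $\mathbb D$. Hence
$$2\operatorname{Re}\frac{zG_1'-mwz^m}{G_1-wz^m}\ge m\quad\text{on }\mathbf T.$$
At a given $z$, choose $w$ so that $wz^m=tG_1(z)$, where $0<t<\lambda/|G(z)|$. The inequality becomes $u_-+u_+\ge mt$. Thus $u_-+u_+\ge m\lambda/|G|$, and (5.1) gives
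$$\int_{\mathbf T}|G|^2u_-\ge\frac{m\sigma}2\int_{\mathbf T}|G|.\tag{5.2}$$
The left side is at most $r\|G\|_\infty^2$, while $\int_{\mathbf T}|G|\ge(m+1)/\|G\|_\infty$. So $\kappa(P)^3\ge m(m+1)/(2r\sigma^2)$, and the third bound follows from the first.

The first row of $T(P)^{-1}=T(1/P_+)T(1/P_-)$ has norm $\|1/P_-\|_2/|P_+(0)|$. Since $|P_-|\le2^r|1-a_j/z|$ on $\mathbf T$, we obtain
$$\frac{4^{-r}}{1-|a_j|^2}\le\|1/P_-\|_2^2\le\frac{e(r+1)}{\sigma^2}.$$
It follows that $u_-\le C^r/\sigma^2$, so the left side of (5.2) is at most $C^r(m+1)/\sigma^2$. By the solution of Littlewood's $L^1$ conjecture [9, 10], $\int_{\mathbf T}|G|\ge c\log m$. This gives the last bound. ∎

## 6. Invertibility of Toeplitz operators and their sections

The first lemma is a quantitative use of the factorization behind the Widom–Devinatz theorem [4]. A tilde denotes the conjugate function.

**Lemma 6.1.** *Let $\Lambda,r\ge1$, and let $W=|W|e^{i(\psi+\omega)}$ be continuous and nonzero on $\mathbf T$, with $\psi,\omega$ real and continuous. Suppose that $\|\tilde\omega\|_\infty\le\Lambda$ and that $\psi$ has Lipschitz constant at most $\Lambda r$. Suppose also that $\psi=v+w$, where $|v|\le\pi/2-1/\Lambda$ and $w$ has a periodic primitive bounded by $\Lambda/r$. Then $\sigma(W)\ge c(\Lambda)\min|W|$.*

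*Proof.* Write $f_t$ for the Poisson average of $f$, with Fourier multiplier $e^{-t|k|}$. The derivative of the Poisson kernel has normalized $L^1$ norm at most $1/t$. For $t=2\Lambda^2/r$ this gives $|w_t|\le1/(2\Lambda)$, so $|\psi_t|\le\pi/2-1/(2\Lambda)$.

Comparing Fourier coefficients shows that the conjugate function of $\psi-\psi_t$ is $-\int_0^t(\psi')_y\,dy$. It is bounded by $2\Lambda^3$. Set
$$f=\psi-\psi_t+\omega,\qquad u=\exp\big(\tfrac i2(f+i\tilde f)\big).$$
Then $u^{\pm1}\in H^\infty$, with norms bounded in terms of $\Lambda$, and
$$W=\bar u^{-1}\cdot|W|e^{i\psi_t}\cdot u.$$
The middle factor has real part at least $\sin(1/(2\Lambda))\min|W|$. Apply (T1) and (T2). ∎

The second lemma is a standard localization argument.

**Lemma 6.2.** *For $P\in\mathcal L(r,s)$ with $m\ge1$, and for every $n\ge1$,*
$$\sigma_n(T_n(P))\ge\sigma(P)-C\,\frac mn\,\|P\|_\infty.$$

*Proof.* Since $\sigma(P)\le\|P\|_\infty$, we may assume $n\ge6m$. Fix smooth, compactly supported real functions $\phi_1,\phi_2$ with $\phi_1^2+\phi_2^2=1$ on $[0,1]$, $\phi_1=0$ on $[2/3,1]$ and $\phi_2=0$ on $[0,1/3]$. Put $D_i=\operatorname{diag}(\phi_i(j/n))_{0\le j<n}$.

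Conjugation by $\operatorname{diag}(e^{itj/n})$ rotates the symbol by $t/n$. It therefore changes $T_n$ by at most $|t|m\|P\|_\infty/n$ in norm. Fourier inversion of $\phi_i$ gives
$$\|T_nD_i-D_iT_n\|\le Cm\|P\|_\infty/n.$$

On the range of $D_1$, the matrix $T_n$ acts as $T(P)$. On the range of $D_2$, after reversing the coordinates, it acts as the transpose of $T(P)$. Hence, for every unit vector $x$,
$$\sigma(P)\le\Big(\sum_{i=1}^2\|T_nD_ix\|_2^2\Big)^{1/2}\le\|T_nx\|_2+C\,\frac mn\,\|P\|_\infty.\qquad∎$$

## References

1. A. Aziz and Q. M. Dawood, *Inequalities for a polynomial and its derivative*, J. Approx. Theory 54 (1988).
2. P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe and M. Tiba, *Flat Littlewood polynomials exist*, Ann. of Math. 192 (2020); arXiv:1907.09464.
3. P. Borwein, S. Choi, R. Ferguson and J. Jankauskas, *On Littlewood polynomials with prescribed number of zeros inside the unit disk*, Canad. J. Math. 67 (2015).
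4. A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed., Springer, 2006.
5. A. Böttcher and S. M. Grudsky, *Spectral Properties of Banded Toeplitz Matrices*, SIAM, 2005.
6. F. W. Carroll, D. Eustice and T. Figiel, *The minimum modulus of polynomials with coefficients of modulus one*, J. London Math. Soc. 16 (1977).
7. X. Dong and M. Rudelson, *Approximately Hadamard matrices and Riesz bases in random frames*, Int. Math. Res. Not. (2024).
8. K. G. Hare and J. Jankauskas, *On Newman and Littlewood polynomials with a prescribed number of zeros inside the unit disk*, Math. Comp. 90 (2021); arXiv:1910.13994.
9. S. V. Konyagin, *On a problem of Littlewood*, Izv. Akad. Nauk SSSR Ser. Mat. 45 (1981).
10. O. C. McGehee, L. Pigno and B. Smith, *Hardy's inequality and the $L^1$ norm of exponential sums*, Ann. of Math. 113 (1981).
11. P. Manrique, *The condition number of a random banded Toeplitz matrix is typically large*, arXiv:2602.12581.
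12. OpenAI, *Ultraflat real Littlewood polynomials*, preprint, October 2026, github.com/openai/math.
13. J. Spencer, *Six standard deviations suffice*, Trans. Amer. Math. Soc. 289 (1985).
14. S. Steinerberger, *A note on approximate Hadamard matrices*, Des. Codes Cryptogr. (2024).
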